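# A critical handicap for the finite-barrier large-update interior point algorithm for $P_*$-linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A kernel function $\psi$ that is finite at zero does not by itself keep an interior point algorithm away from the boundary. Cho's large-update algorithm for the $P_*(\kappa)$-linear complementarity problem (LCP) compensates with a steepness parameter $\sigma$ of order $\log n$, which causes the factor $\log n$ in its iteration bound. We show that the need for this steepness depends on the handicap $\kappa$. The step size is found by backtracking from a fixed fraction $\gamma<1$ of the step to the boundary. For $\kappa<1/2$ the algorithm terminates for every $\sigma\ge1$, although we give no iteration bound. For $\kappa=3/5$, $n\ge 8$ and $\gamma$ close to 1, it can run forever from an admissible starting point whenever the proximity threshold satisfies $\tau\ge7\psi(0)$. For such $\gamma$ there is therefore a critical handicap in $[1/2,3/5]$, and for $\kappa\ge3/5$ and $\tau=n$ logarithmic steepness is necessary even for termination.

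**MSC:** 90C33; 90C51

**Keywords:** interior point method; finite barrier; handicap; lower bound; linear complementarity problem

## 1 Introduction

Given $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the LCP asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{1.1}$$

where $xs$ is the componentwise product. For $\kappa\ge0$ put

$$\phi_\kappa(t):=\max\{t,(1+4\kappa)t\},\qquad F_\kappa(M,\xi):=\sum_i\phi_\kappa\big(\xi_i(M\xi)_i\big).$$

The matrix $M$ is $P_*(\kappa)$ if $F_\kappa(M,\xi)\ge0$ for all $\xi$, and it is $P_*$ if this holds for some $\kappa$ [1]. The least such $\kappa$ is the handicap $\hat\kappa(M)$.

We call $M$ *strictly* $P_*(\kappa)$ if $F_\kappa(M,\xi)>0$ for all $\xi\ne0$. By compactness, this property survives small perturbations of $M$. Recall that $M$ is a $P$-matrix exactly when every $\xi\neq0$ has a positive product $\xi_i(M\xi)_i$. Hence the strictly $P_*(\kappa)$ matrices are $P$-matrices, and a $P$-matrix is strictly $P_*(\kappa)$ for every $\kappa>\hat\kappa(M)$.

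Our constructions use two circulant matrices. Let $\Pi\xi:=(\xi_2,\xi_3,\xi_1)^T$, and let $C$ be a circulant $3\times3$ $P$-matrix that is not positive semidefinite. The ratio of the negative products, in absolute value, to the positive products attains its maximum on the unit sphere. So $F_{\hat\kappa(C)}(C,\bar\xi)=0$ for some $\bar\xi\ne0$.

Suppose that no product vanishes at $\bar\xi$. Then $F_{\hat\kappa(C)}(C,\cdot)$ agrees near $\bar\xi$ with a quadratic form. This form has a local minimum, so it is positive semidefinite. The sum of its three cyclic shifts is a positive multiple of $\xi^TC\xi$, a contradiction. To bound $\hat\kappa(C)$ it therefore suffices to test vectors with $\xi_3=0$ or $\zeta_3=0$, where $\zeta:=C\xi$. This is a simple instance of the reduction of Väliaho [2].

**Example 1.1** Let $C_b:=I+b\Pi$. The matrix $C_4$ has principal minors $1$, $1$, $65$, and $65C_4^{-1}=I-4\Pi+16\Pi^2$. The vector $(1,-1,0)^T$ shows that it is not positive semidefinite. In the two test cases, $F_{3/4}(C_4,\xi)$ is at least a positive multiple of

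$$\xi_1(\xi_1+4\xi_2)+4\xi_2^2=(\xi_1+2\xi_2)^2,\qquad 4\zeta_1(\zeta_1-4\zeta_2)+\zeta_2(\zeta_2+16\zeta_1)=4\zeta_1^2+\zeta_2^2,$$

respectively. Hence $\hat\kappa(C_4)\le3/4$.

**Example 1.2** Let $\tilde C_b:=C_b-\frac{12}{25}\mathbf e\mathbf e^T$, where $\mathbf e$ is the vector of ones. The matrix $25\tilde C_4=13I+88\Pi-12\Pi^2$ has principal minors $13$, $1225$, $89\cdot8125$, and $1157\,\tilde C_4^{-1}=49I-40\Pi+316\Pi^2$. The same vector shows that it is not positive semidefinite. In the two test cases, $F_{3/5}(\tilde C_4,\xi)$ is at least a positive multiple of

$$\xi_1(13\xi_1+88\xi_2)+3.4\,\xi_2(13\xi_2-12\xi_1)=13\xi_1^2+47.2\,\xi_1\xi_2+44.2\,\xi_2^2,$$

$$3.4\,\zeta_1(49\zeta_1-40\zeta_2)+\zeta_2(49\zeta_2+316\zeta_1)=166.6\,\zeta_1^2+180\,\zeta_1\zeta_2+49\zeta_2^2,$$

respectively. Both forms are positive definite, so $\hat\kappa(\tilde C_4)<3/5$.

Peng-Roos-Terlaky [3] and Bai-El Ghami-Roos [4] developed large-update interior point methods (IPMs) based on kernel functions, and Lesaja-Roos [5] gave a unified treatment for $P_*(\kappa)$-LCPs. Bai-El Ghami-Roos [6] found that, for linear optimization, the kernel may be finite at zero if it is steep enough. Wang-Bai [7] carried this over to $P_*(\kappa)$ problems. Cho [8] added a parameter $p\ge e$ to the barrier term and proved the iteration bound

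$$\mathcal O\Big(\theta^{-1}(1+2\kappa)\,\sigma(\log p)^{3/2}\,\bar\Psi_0^{1/2}\log\frac{n\mu^0}{\epsilon}\Big),\qquad \sigma=1+2\log(1+\bar\Psi_0), \tag{1.2}$$

where $\bar\Psi_0=\mathcal O(n\log p)$ for large updates. In these analyses the handicap only contributes a factor to the bound. For other algorithms, E.-Nagy-Végh [9] recently replaced it by its best value under row scalings, and Ma-Végh-Vladu [10] obtained a square root dependence on it.

Failures of convergence are known for other IPMs. Long-step affine scaling converges for step fractions up to $2/3$ by Tsuchiya-Muramatsu [11], and it can fail for the fraction $0.999$ by Mascarenhas [12]. Muramatsu-Vanderbei [13] and Wächter-Biegler [14] gave examples for semidefinite and nonlinear problems. We know of no earlier result in which the size of a finite handicap decides whether an IPM converges.

Since (1.2) is proportional to $\sigma$, we ask how far $\sigma$ can be lowered. We run the algorithm of [8] with backtracking from a fraction $\gamma<1$ of the step to the boundary, and prove the following.

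- If some positive row scaling of $M$ has handicap below $1/2$, the algorithm terminates for all parameter values (Theorem 3.3).
- Let $\kappa>3/4$ and fix $p,\sigma,\theta$. If $\gamma$ is close enough to 1, $n$ is large and $\tau$ is at most a small multiple of $n$, the algorithm can run forever from a point on the central path (Theorem 4.3).
- Let $\kappa=3/5$ and $n\geq8$, and let $\gamma$ exceed an absolute constant. Whenever $\tau\ge7\psi(0)$, the algorithm can run forever from an admissible starting point near the boundary (Theorem 4.5).

In the last setting, with $\tau=n$ and $p=e$, the value of $\sigma$ in (1.2) cannot be reduced by more than a factor $2+o(1)$.

We borrow two ideas from affine scaling: a potential restricted to the vanishing variables [11], and a symmetric example with a self-similar orbit [12, 15]. Circulant matrices similar to Example 1.2 appear in [9] as matrices whose handicap cannot be removed by scaling.

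Section 2 states the algorithm and describes an infinite inner loop. Section 3 proves termination for small handicap. Section 4 constructs the examples and derives the lower bound on $\sigma$. Section 5 lists what remains open.

Products, quotients and functions of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $x_B$ for the subvector indexed by $B$ and $\mathbf R^n_{++}$ for the positive orthant. All logarithms are natural.

## 2 Preliminaries

The kernel function of [8] is

$$\psi(t):=\frac{(\log p)(t^2-1)}2+\frac{p^{\sigma(1-t)}-1}{\sigma},\qquad p\ge e,\ \sigma\ge1. \tag{2.1}$$

It is smooth and strictly convex on $\mathbf R$, its derivative is concave, and $\psi(1)=\psi'(1)=0$. Put $h:=-\psi'$. Then

$$H:=h(0)=p^\sigma\log p,\qquad \psi(0)=\frac{p^\sigma-1}{\sigma}-\frac{\log p}{2}.$$

For $x,s>0$ with $s=Mx+q$ and for $\mu>0$, let $v:=\sqrt{xs/\mu}$, $\Psi(v):=\sum_i\psi(v_i)$ and $\delta:=\frac12\|h(v)\|$. The central path is given by $v=\mathbf e$. The search direction solves

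$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=\mu\,v\,h(v), \tag{2.2}$$

and it is unique for a $P_*$-matrix [1]. With $d_x:=v\Delta x/x$ and $d_s:=v\Delta s/s$, a step of size $\alpha$ gives

$$d_x+d_s=h(v),\qquad (v^+)^2=(v+\alpha d_x)(v+\alpha d_s). \tag{2.3}$$

Let $\alpha_{\max}\in(0,\infty]$ be the supremum of the steps that keep $x$ and $s$ nonnegative. We accept a step if

$$\Psi(v^+)\le\Psi(v)-\alpha\delta^2. \tag{2.4}$$

The derivative of $\Psi(v^+)$ at $\alpha=0$ is $-2\delta^2$, so all small steps are accepted when $\delta>0$.

**Algorithm 1**

> Input: $\tau>0$; $0<\epsilon\le1$; $0<\theta<1$; $0<\gamma<1$; and an *admissible* start, that is, a strictly feasible $(x^0,s^0)$ and $\mu^0>0$ with $\Psi(v)\le\tau$.
>
> while $n\mu\ge\epsilon$ do (outer loop)
> &emsp; $\mu:=(1-\theta)\mu$;
> &emsp; while $\Psi(v)>\tau$ do (inner loop)
> &emsp;&emsp; solve (2.2);
> &emsp;&emsp; take the largest $\alpha=2^{-l}\min\{1,\gamma\alpha_{\max}\}$, $l=0,1,\dots$, that satisfies (2.4);
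> &emsp;&emsp; $(x,s):=(x,s)+\alpha(\Delta x,\Delta s)$.

**Lemma 2.1** (Lemmas 3.7, 4.6 and Theorem 4.2 in [8]) *Let $M$ be $P_*(\kappa)$. Then $\delta^2\ge\Psi(v)/2$ and $\|d_x\|,\|d_s\|\le2\delta\sqrt{1+2\kappa}$. After each update of $\mu$,*

$$\Psi(v)\le\bar\Psi_0:=\frac{\theta n\log p+2\sqrt{2\tau n\log p}+2\tau}{2(1-\theta)}.$$

**Remark 2.2** The default step of [8] is $\hat\alpha=1/\big(2(2+\sqrt2)\sigma\delta(1+2\kappa)(\log p)^2\big)$. Under the assumptions of [8], its Lemmas 3.8, 4.6 and 4.12 give $\hat\alpha\le\min\{1,\alpha_{\max}/2\}$ and show that every $\alpha\le\hat\alpha$ satisfies (2.4). For $\gamma\ge1/2$, Algorithm 1 then takes $\alpha\ge\hat\alpha/2$. It thus keeps the bound (1.2) without knowing $\kappa$.

When studying one inner loop, we divide $x,s,q$ by $\sqrt\mu$ and assume $\mu=1$. Its iterations are indexed by $k$, and $r_k:=\sum_{l\ge k}\alpha_l$.

**Lemma 2.3** *Let $M$ be a $P_*$-matrix and suppose that an inner loop is infinite. Then*

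(i) *$r_0<\infty$, and $d_x^k$, $d_s^k$ are bounded;*

(ii) *$v^k$ converges to some $v^*$ with $\|v^k-v^*\|=\mathcal O(r_k)$, and $J:=\{j:v_j^*=0\}$ is nonempty;*

(iii) *for $i\notin J$, the pair $(x_i^k,s_i^k)$ has a positive limit $(x_i^*,s_i^*)$, and $\Delta x_i^k$, $\Delta s_i^k$ are bounded.*

*Proof* Since $\delta^2\ge\tau/2$, inequality (2.4) gives $r_0<\infty$. It also shows that $v^k$ is bounded. As $h$ is continuous on $[0,\infty)$, $\delta$ is bounded, and Lemma 2.1 gives (i).

By (2.3), each component of $v^+$ lies between those of $v+\alpha d_x$ and $v+\alpha d_s$. Hence $\|v^{k+1}-v^k\|=\mathcal O(\alpha_k)$, which gives the convergence in (ii). Suppose $v^*>0$. Then $\alpha_{\max}$ is bounded away from zero, and $\Psi(v^+)$ has a uniformly bounded second derivative on a fixed interval of steps. So (2.4) holds on a fixed interval, and $\inf\alpha_k>0$. This contradicts (i).

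For $i\notin J$, the ratios $x_i^{k+1}/x_i^k$ and $s_i^{k+1}/s_i^k$ are positive and equal to $1+\mathcal O(\alpha_k)$. Together with (i), this proves (iii). □

**Corollary 2.4** *If $\psi(0)>\bar\Psi_0$, then Algorithm 1 terminates for every $P_*$-matrix.*

*Proof* An infinite inner loop would give $\psi(0)\le\Psi(v^*)\le\bar\Psi_0$. □

## 3 Termination for small handicap

In this section $\operatorname{diag}(\omega)M$ is $P_*(\kappa)$ for some $\omega\in\mathbf R^n_{++}$. Equivalently,

$$\sum_i\omega_i\,\phi_\kappa(\xi_i\zeta_i)\ge0\qquad\text{for all }(\xi,\zeta)\in\mathcal G:=\{(\xi,M\xi):\xi\in\mathbf R^n\}. \tag{3.1}$$

Then $M$ is itself a $P_*$-matrix, so Lemma 2.3 applies. We first localize (3.1) to the set $J$.

**Lemma 3.1** *In an infinite inner loop, put $Q_j^k:=(d_{x,j}^k+v_j^k/r_k)(d_{s,j}^k+v_j^k/r_k)$. Then*

$$\liminf_{k\to\infty}\ \sum_{j\in J}\omega_j\,\phi_\kappa(Q_j^k)\ge0.$$

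*Proof* Let $D:=\sqrt{x/s}$. Then $x=Dv$, $s=v/D$, $\Delta x=Dd_x$ and $\Delta s=d_s/D$. Write $z^k:=(x^k,s^k)$, and define $z^*$ by $z_i^*:=(x_i^*,s_i^*)$ for $i\notin J$ and $z_j^*:=(0,0)$ for $j\in J$. For $i\notin J$,

$$\frac{z_i^*-z_i^k}{r_k}=\sum_{l\ge k}\frac{\alpha_l}{r_k}\,(\Delta x_i^l,\Delta s_i^l) \tag{3.2}$$

is an average of bounded vectors.

Pass to a subsequence that realizes the lower limit and along which $d_x^k$, $d_s^k$, $v_J^k/r_k$ and (3.2) converge. We may also assume that each $D_j^k$, $j\in J$, converges in $[0,\infty]$.

Let $\pi$ be the coordinate projection of $\mathbf R^{2n}$ that deletes $x_j$ when $D_j^k\to\infty$ and deletes $s_j$ when $D_j^k\to0$. Along the subsequence, $\pi(z^*-z^k)/r_k$ converges, and in particular $\pi z^k\to\pi z^*$. The closed subspace $\pi\mathcal G$ contains every $\pi(z^l-z^k)$, so it contains $\pi(z^*-z^k)$. Hence there is a fixed $(\xi,\zeta)\in\mathcal G$ with

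$$\pi(\xi,\zeta)=\lim\pi(z^*-z^k)/r_k.$$

We apply (3.1) to $(\Delta x^k-\xi,\Delta s^k-\zeta)$ and find the limit of each product.

*Case $i\notin J$.* By (2.2), $s_i^*\Delta x_i^l+x_i^*\Delta s_i^l\to v_i^*h(v_i^*)$ along the whole sequence. By (3.2), $s_i^*\xi_i+x_i^*\zeta_i$ equals this limit. The limits $a$ and $a'$ of the two factors therefore satisfy $s_i^*a+x_i^*a'=0$, and so $aa'\le0$.

*Case $j\in J$ with $\lim D_j^k\in(0,\infty)$.* Here $\xi_j=-\lim D_j^kv_j^k/r_k$ and $\zeta_j=-\lim v_j^k/(D_j^kr_k)$. The product tends to $\lim Q_j^k$.

*Case $j\in J$ with $D_j^k\to\infty$.* Here $\zeta_j=0$ and $\Delta s_j^k\to0$. The product equals $d_{x,j}^kd_{s,j}^k-\xi_j\Delta s_j^k$ and tends to $\lim d_{x,j}^kd_{s,j}^k$. This is at most $\lim Q_j^k$, because $d_{x,j}^k+d_{s,j}^k\to H>0$. The case $D_j^k\to0$ is symmetric.

The lemma follows because $\phi_\kappa$ is continuous and increasing with $\phi_\kappa(0)=0$. □

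Our potential is built from the function

$$\Phi(u):=u^{4/3}(1+u)^{2/3},\qquad u\ge0.$$

**Lemma 3.2** *Let $\kappa<1/2$. There are $c,c'>0$ and $g_0\in[1/2,1)$ with the following property. If $u,\beta>0$, $g_0\le g\le1$, $y\le(g+u)^2$, and $u_+\ge0$ satisfies*

$$u_+^2=u^2+2\beta u(g+u)+\beta^2y,$$

*then*

$$\Gamma(y):=\beta^{-4/3}\left(\frac{\Phi(u_+)}{(1+\beta/2)^{2/3}}-\Phi(u)\right)\ge c\,\phi_\kappa(y)+c'\min\{1,u/\beta\}.$$

*Proof* Since $1+4\kappa<3$, we can choose $\frac13<c_1<c<\frac1{1+4\kappa}$, and then $g_0\in[1/2,1)$ with $3c_1g_0^{2/3}\ge1$.

The function $w\mapsto\Phi(\sqrt w)=w^{2/3}(1+2\sqrt w+w)^{1/3}$ is a weighted geometric mean of concave functions, so it is concave. Since $\phi_\kappa$ is convex, $\Gamma-c\phi_\kappa$ is concave in $y$. It suffices to check the two ends of the range of $y$.

At the left end $y_0<0$ we have $u_+=0$. The arithmetic-geometric mean inequality gives

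$$|y_0|=\frac{u\,\big(u+2\beta(g+u)\big)}{\beta^2}\ge3\beta^{-4/3}u^{4/3}(g+u)^{2/3}\ge3g^{2/3}\beta^{-4/3}\Phi(u).$$

Hence $\Gamma(y_0)-c\phi_\kappa(y_0)\ge(c-c_1)|y_0|\ge(c-c_1)u/\beta$.

At the right end $y_1=(g+u)^2$ we have $u_+=u+\beta(g+u)$. Thus

$$1+u_+\ge(1+u)(1+\beta/2),\qquad u_+^{4/3}\ge u^{4/3}+\beta^{4/3}(g+u)^{4/3}.$$

These give $\Gamma(y_1)\ge(g+u)^{4/3}(1+u)^{2/3}\ge y_1$. As $y_1\ge1/4$, we get $\Gamma(y_1)-c\phi_\kappa(y_1)\ge\big(1-c(1+4\kappa)\big)/4>0$. □

**Theorem 3.3** *Suppose that $\operatorname{diag}(\omega)M$ is $P_*(\kappa)$ for some $\omega\in\mathbf R^n_{++}$ and some $\kappa<1/2$. Then Algorithm 1 terminates from every admissible start, for all $p\ge e$, $\sigma\ge1$, $\tau>0$ and $\theta,\gamma\in(0,1)$.*

*Proof* Suppose that an inner loop is infinite. For $j\in J$ define

$$u_j^k:=\frac{2v_j^k}{Hr_k},\qquad g_j^k:=\frac{h(v_j^k)}H,\qquad \beta_k:=\frac{\alpha_k}{r_{k+1}},\qquad W_k:=\sum_{j\in J}\omega_j\Phi(u_j^k).$$

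By Lemma 2.3(ii), $W_k$ is positive and bounded, and $g_0\le g_j^k\le1$ for large $k$. Note that $1+\beta_k=r_k/r_{k+1}$.

Dropping the indices, put $a_x:=u+2d_x/H$ and $a_s:=u+2d_s/H$. Then

$$u+\beta a_x=\frac{2(v+\alpha d_x)}{Hr_{k+1}},\qquad u+\beta a_s=\frac{2(v+\alpha d_s)}{Hr_{k+1}}. \tag{3.3}$$

By (2.3), the product of these two numbers is $(u_j^{k+1})^2$, and $a_x+a_s=2(g+u)$. So Lemma 3.2 applies with $u_+=u_j^{k+1}$ and $y=a_xa_s=4Q_j^k/H^2\le(g+u)^2$.

We claim that for all large $k$,

$$W_{k+1}\ge(1+\beta_k/2)^{2/3}\,W_k. \tag{3.4}$$

First suppose that $u_j^k\ge(1-\gamma)\beta_k/2$ for some $j\in J$. Summing Lemma 3.2 over $J$ gives

$$\beta_k^{-4/3}\left(\frac{W_{k+1}}{(1+\beta_k/2)^{2/3}}-W_k\right)\ge\frac{4c}{H^2}\sum_{j\in J}\omega_j\phi_\kappa(Q_j^k)+\frac{c'(1-\gamma)}2\min_j\omega_j.$$

By Lemma 3.1, the right side is positive for large $k$.

Otherwise $u_j^k<(1-\gamma)\beta_k/2$ for all $j\in J$. Since $\alpha\le\gamma\alpha_{\max}$, both numbers in (3.3) are at least $(1-\gamma)(1+\beta)u$. The larger one is at least their mean, which exceeds $\beta/2$. Hence $u_+^2\ge(1+\beta)u^2$ for every $j\in J$, and (3.4) holds again.

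Since $(1+\beta_k/2)^2\ge r_k/r_{k+1}$, inequality (3.4) shows that $r_k^{1/3}W_k$ is eventually nondecreasing. This sequence is positive and tends to zero, a contradiction. □

**Remark 3.4** Theorem 3.3 covers every matrix that a positive row scaling makes positive semidefinite, however large its own handicap. This includes all triangular $P$-matrices [9] and both example families of [8]. None of these can exhibit the failure described next.

## 4 Lower bound for the steepness

In both constructions $\nu:=(1-\theta)^{-1/2}$ and $\mu^0:=\nu^2$, so that $\mu=1$ in the first inner loop. Three coordinates, $B:=\{1,2,3\}$, take turns in blocking the step.

Fix $b\in(4,9/2]$ and put $\lambda:=2/(b-2)\in[4/5,1)$. For $0<\eta<1$ and $1-\eta^3\le\gamma<1$, let

$$\mathcal K:=\{x\in\mathbf R^3_{++}:\ x_2\le\eta x_1,\ \ (1-\gamma)x_1\le x_3\le\eta x_2\}.$$

The constants in $\mathcal O(\eta)$ below are absolute.

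**Lemma 4.1** *There is $\eta_0(b)>0$ such that the following holds for $\eta\le\eta_0(b)$. Let $x\in\mathcal K$, $s=C_bx$, $v=\sqrt{xs}$ and $h_1,h_2,h_3\in[(1-\eta)H,H]$. Let $\Delta s=C_b\Delta x$ and $s_i\Delta x_i+x_i\Delta s_i=h_iv_i$. Then*

(i) *$\Delta x_1<0$, and at the step $x_1/|\Delta x_1|$ the five variables other than $x_1$ are still positive;*

(ii) *for $\alpha:=\gamma x_1/|\Delta x_1|$ and $x^+:=x+\alpha\Delta x$, we have $\Pi x^+\in\mathcal K$ and*

$$x_2^+=(\lambda+\mathcal O(\eta))x_1,\qquad \alpha H=(2\lambda+\mathcal O(\eta))x_1,\qquad \mathbf e^Tv=(1+\mathcal O(\eta))x_1. \tag{4.1}$$

*In particular, $x_2^+\le\frac{1+\lambda}2x_1$ and $\mathbf e^Tv\le\alpha H\le3x_1$.*

*Proof* Put $t_i:=x_i/(x_i+s_i)=1/(2+bx_{i+1}/x_i)$, with indices modulo 3. The system becomes

$$\Delta x_i+bt_i\Delta x_{i+1}=h_i\sqrt{t_i(1-t_i)},\qquad i=1,2,3.$$

Its determinant is $1+b^3t_1t_2t_3\ge1$, so $\Delta x=\mathcal O(H)$.

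Let $z:=x_3/x_1\in[1-\gamma,\eta^2]$. Then $t_1,t_2=\frac12+\mathcal O(\eta)$ and $t_3=(1+\mathcal O(\eta))z/b$. The third, second and first equations give, in this order,

$$\Delta x_3=(1+\mathcal O(\eta))H\sqrt{z/b},\qquad \Delta x_2=\Big(\frac12+\mathcal O(\eta)\Big)H,\qquad \Delta x_1=-\Big(\frac1{2\lambda}+\mathcal O(\eta)\Big)H. \tag{4.2}$$

Thus $x_2$ and $x_3$ increase, and (i) follows from $s=C_bx$. The first two estimates in (4.1) follow from (4.2). The third holds because $v_1=(1+\mathcal O(\eta))x_1$ and $v_2,v_3=\mathcal O(\eta x_1)$.

We also have $x_1^+=(1-\gamma)x_1$ and $x_3^+=(2\lambda+\mathcal O(\eta))\sqrt{z/b}\;x_1$. Since $b>4$, for small $\eta$ we obtain

$$\frac{x_3^+}{x_2^+}\le\frac{2\eta}{\sqrt b}(1+\mathcal O(\eta))\le\eta,\qquad \frac{x_1^+}{x_2^+}\ge1-\gamma,\qquad \frac{x_1^+}{x_3^+}=\mathcal O\big(\sqrt{1-\gamma}\big)=\mathcal O(\eta^{3/2})\le\eta.$$

These are the conditions for $\Pi x^+=(x_2^+,x_3^+,x_1^+)^T\in\mathcal K$. □

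Put $E_i:=\psi(v_i^+)-\psi(v_i)+\alpha h(v_i)^2/4$, so that (2.4) reads $\sum_iE_i\le0$. Call a coordinate *plain* if its equation in (1.1) is $s_i=x_i$.

**Lemma 4.2** *A plain coordinate has $v_i=x_i$ and $v_i^+=v_i+\alpha h(v_i)/2$, and it stays positive for all $\alpha\le2/\log p$. If $v_i\ge v_i^+\ge1$, then $E_i\le-\alpha\psi'(v_i)\psi'(v_i^+)/4$.*

*Proof* The first claims follow from (2.2) and $\psi'(t)<t\log p$. Since $\psi'$ is concave, $\psi(v_i)-\psi(v_i^+)\ge\frac12(v_i-v_i^+)\big(\psi'(v_i)+\psi'(v_i^+)\big)$. This is the last claim. □

**Theorem 4.3** *Let $\kappa>3/4$, $p\ge e$, $\sigma\ge1$ and $0<\theta<1$. There are $\gamma_1<1$ and $c>0$ with the following property. For every $\gamma\in[\gamma_1,1)$ and all sufficiently large $n$, there are a strictly $P_*(\kappa)$ LCP and a start on its central path such that the first inner loop is infinite for every $0<\tau\le cn$.*

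*Proof* By Example 1.1, we can fix $b\in(4,9/2]$ and $c_0>0$ with $F_\kappa(C_b,\xi)\ge c_0\|\xi\|^2$. Fix $\eta\le\eta_0(b)$. Since $\psi'(\nu)\ge\nu-e^{1-\nu}>\nu-1/\nu$, we can choose $\nu_1$ with

$$1<\nu_1<\frac{\nu+1/\nu}2,\qquad \alpha_0:=\frac{2(\nu-\nu_1)}{\psi'(\nu)}<1.$$

*The first step.* We prescribe the first iterate and work backwards. Split the indices into $B$, a set $T$ of $N$ indices, and the remaining set $G$. For a small $t>0$ put

$$x_B^1:=t(1,\eta,\eta^2)^T,\quad s_B^1:=C_bx_B^1,\qquad x_T^1=s_T^1:=\mathbf e,\qquad x_G^1=s_G^1:=\nu_1\mathbf e.$$

Define

$$a_i^\pm:=\frac{\nu_1\pm\sqrt{\nu_1^2-x_i^1s_i^1}}{\nu},\qquad x_i^0:=\frac{x_i^1}{a_i^-},\qquad s_i^0:=\frac{s_i^1}{a_i^+},\qquad(\Delta x,\Delta s):=\frac{(x^1-x^0,\,s^1-s^0)}{\alpha_0}.$$

Then $x^0s^0=\nu^2\mathbf e$ and $s^0\Delta x+x^0\Delta s=\nu h(\nu)\mathbf e$. The step to the boundary is $\alpha_{\max}=\alpha_0/(1-\min_ia_i^-)$.

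For small $t$ this minimum is attained in $B$, and it increases continuously from zero with $t$. For $\gamma$ near 1, choose $t$ so that it equals $1-\gamma$. Then $\gamma\alpha_{\max}=\alpha_0$ and $x_B^1\in\mathcal K$. Moreover $t\to0$ as $\gamma\to1$.

*The problem.* For $i\in T$ we have $a_i^\pm<1$, because $2\nu\nu_1<\nu^2+1$. Hence $\Delta x_i$ and $\Delta s_i$ are negative and do not depend on $i\in T$. For such an $i$, put $m:=\Delta s_i/\Delta x_i>0$ and $w:=(\Delta s_B-C_b\Delta x_B)/\Delta x_i$. Neither depends on $N$ or $n$. Define the LCP by

$$s_B=C_bx_B+\Big(\frac{\mathbf e^Tx_T}N-1\Big)w,\qquad s_T=\mathbf e+m(x_T-\mathbf e),\qquad s_G=x_G.$$

The point $(x^1,s^1)$ is feasible and $\Delta s=M\Delta x$. So $(x^0,s^0)$ is the central point for $\mu^0$, and $(\Delta x,\Delta s)$ is the first search direction. Furthermore,

$$F_\kappa(M,\xi)\ge c_0\|\xi_B\|^2-\frac{(1+4\kappa)\|w\|}{\sqrt N}\|\xi_B\|\|\xi_T\|+m\|\xi_T\|^2+\|\xi_G\|^2.$$

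Fix $N$ so large that the right side is positive for $\xi\ne0$.

At the step $\alpha_0$, each $i\in G$ has $E_i\le-\alpha_0\psi'(\nu)\psi'(\nu_1)/4$ by Lemma 4.2. The other $N+3$ terms do not depend on $n$. So $\alpha_0$ is accepted for large $n$.

*The later steps.* Let $\nu_2:=(1+\nu_1)/2$. We show by induction that for $k\ge1$,

$$x_T^k=\mathbf e,\qquad \Pi^{k-1}x_B^k\in\mathcal K,\qquad(\Pi^{k-1}x_B^k)_1\le\Big(\frac{1+\lambda}2\Big)^{k-1}t,\qquad \nu_2\mathbf e\le x_G^k\le\nu_1\mathbf e.$$

Since $h(1)=0$, the coordinates in $T$ do not move. Hence $s_B=C_bx_B$ and $\Delta s_B=C_b\Delta x_B$, and these equations are invariant under $\Pi$.

Take $\gamma_1$ so close to 1 that $t$ is small enough for the following three statements, none of which involves $N$ or $n$.

- We have $h(3t)\ge(1-\eta)H$, so Lemma 4.1 applies.
- The block $B$ determines $\alpha_{\max}$, and $\alpha_{\max}<1$. The first trial step is thus the step of Lemma 4.1.
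- These steps, whose sum is at most $6t/((1-\lambda)H)$, keep $x_G\ge\nu_2\mathbf e$.

For the trial step, Lemmas 4.1 and 4.2 give

$$\sum_{i\in B}E_i\le H\mathbf e^Tv_B+\tfrac34\alpha H^2\le2\alpha H^2,\qquad \sum_{i\in G}E_i\le-\tfrac14\alpha\,|G|\,\psi'(\nu_2)^2.$$

So it is accepted for all $k$ once $n$ is large, and the induction is complete. Throughout, $\Psi(v)\ge|G|\psi(\nu_2)>cn$ with $c:=\psi(\nu_2)/2$. □

To lower the handicap to $3/5$, we use that one self-similar orbit does not determine the matrix. We need the following form of the stable manifold theorem, with its usual Lyapunov-Perron proof.

**Lemma 4.4** *Let $\mathcal T(t,X)=(t\Lambda(t,X),Y(t,X))$ be smooth near a fixed point $(0,X^*)\in\mathbf R\times\mathbf R^3$, with $0<\Lambda(0,X^*)<1$. Then every neighborhood of $(0,X^*)$ contains an infinite forward orbit with all $t_k>0$.*

*Proof* Move the fixed point to the origin and write $\mathcal T(z)=Az+R(z)$, with $R(0)=0$ and $R'(0)=0$. Let $P$ be the spectral projector of $A$ for the eigenvalues of modulus less than 1, and let $\varsigma<1$ exceed these moduli. The coordinate functional $t$ is a left eigenvector of $A$ with eigenvalue $\Lambda(0,X^*)$, so $t(Pz)=t(z)$.

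Choose a small $y$ in the range of $P$ with $t(y)>0$, and consider

$$z_k=A^ky+\sum_{l<k}A^{k-1-l}PR(z_l)-\sum_{l\ge k}A^{k-1-l}(I-P)R(z_l),\qquad k\ge0,$$

where $A$ is inverted on the range of $I-P$. In the norm $\sup_k\varsigma^{-k}\|z_k\|$, the right side is a contraction of a ball of radius $\mathcal O(\|y\|)$. Its fixed point is an orbit with $Pz_0=y$. Hence $t_0>0$, and all $t_k>0$ because $\Lambda>0$ near the origin. □

**Theorem 4.5** *There is an absolute constant $\gamma_0<1$ with the following property. Let $\gamma\in[\gamma_0,1)$, $p\ge e$, $\sigma\ge1$, $0<\theta<1$, $n\ge8$ and $\tau\ge7\psi(0)$. Then there are a strictly $P_*(3/5)$ LCP and an admissible start for which the first inner loop is infinite.*

*Proof* We will choose absolute constants $b\in(4,9/2]$ and $\eta\le\eta_0(b)$, and set $\gamma_0:=1-\eta^3$.

*A self-similar orbit.* Apply Lemma 4.1 with $h_1=h_2=h_3=H$. The map $x\mapsto\Pi x^+/x_2^+$ sends the compact triangle $\mathcal K\cap\{x_1=1\}$ continuously into itself. By Brouwer's theorem it has a fixed point $\bar x$. Its direction $\Delta\bar x$ and step $\bar\alpha$ satisfy

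$$\Pi(\bar x+\bar\alpha\Delta\bar x)=\bar\lambda\bar x,\qquad\bar\lambda=\lambda+\mathcal O(\eta)<1,\qquad\bar\alpha H=2\lambda+\mathcal O(\eta). \tag{4.3}$$

*The problem.* Let $\nu_0\ge1$ solve $7\psi(0)+(n-7)\psi(\nu_0)=\tau$, and fix $\nu_1\in(\nu_0,\nu\nu_0)$. Choose $\rho\in(0,1)$ so small that

$$h(\rho)\ge(1-\eta)H,\qquad 7\psi(\rho)+(n-7)\psi(\nu_1)>\tau. \tag{4.4}$$

Put

$$\ell:=\frac{2(1-\bar\lambda)}{\bar\alpha h(\rho)},\qquad X^*:=\ell\bar x,\qquad\chi:=\tfrac{12}{25}\,\mathbf e^TX^*,$$

and define the LCP by

$$s_B=\tilde C_bx_B+\chi(\rho-x_4)\mathbf e,\qquad s_i=x_i\quad(i\ge4). \tag{4.5}$$

By (4.3) and (4.4), $\chi=\mathcal O(b-4+\eta)$ with an absolute constant. The leading $4\times4$ block of $M$ is thus a small perturbation of $\operatorname{diag}(\tilde C_4,1)$. By Example 1.2, $M$ is strictly $P_*(3/5)$ if we take first $b-4$ and then $\eta$ small enough. The problem is invariant under cyclic shifts of $B$.

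*The iteration map.* Consider points with $x_B=tX$ and $x_4=\dots=x_7=\rho-t$. Then $s_B=tS$ and $v_B=tV$, where $S:=\tilde C_bX+\chi\mathbf e$ and $V:=\sqrt{XS}$. On $B$, system (2.2) reads

$$S\Delta x_B+X\Delta s_B=V\,h(tV),\qquad\Delta s_B=\tilde C_b\Delta x_B-\tfrac12\chi\,h(\rho-t)\,\mathbf e. \tag{4.6}$$

At $(t,X)=(0,X^*)$ we have $S=C_bX^*>0$. Since $\tilde C_b$ is a $P$-matrix, (4.6) has a unique solution that is smooth in $(t,X)$ near $(0,X^*)$.

Summing the components of the first equation in (4.3) gives $\mathbf e^T\Delta\bar x=-\frac12h(\rho)\mathbf e^TX^*$. Therefore

$$\tilde C_b\Delta\bar x-\tfrac12\chi h(\rho)\mathbf e=C_b\Delta\bar x.$$

So the solution of (4.6) at $(0,X^*)$ is $(\Delta\bar x,C_b\Delta\bar x)$.

By Lemma 4.1(i), Lemma 4.2 and continuity, $x_1$ determines $\alpha_{\max}$ when $(t,X)$ is near $(0,X^*)$ and $t>0$. The first trial step is then $\alpha=ta$, where $a:=\gamma X_1/|\Delta x_1|$. This step, followed by the shift $\Pi$, acts as

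$$\mathcal T(t,X)=\Big(t\Lambda,\ \frac{\Pi(X+a\Delta x_B)}{\Lambda}\Big),\qquad\Lambda:=1-\tfrac12a\,h(\rho-t).$$

At $(0,X^*)$ we have $a=\ell\bar\alpha$ and $\Lambda=\bar\lambda$. By (4.3) this point is fixed. Lemma 4.4 gives an orbit $(t_k,X_k)$ with $t_k>0$ in any prescribed neighborhood of it.

*The algorithm follows this orbit.* Start from $(t_0,X_0)$ with $x_i=\nu\nu_0$ for $i\ge8$. Since $t_k-t_{k+1}\ge\alpha_kh(\rho)/2$, the trial steps sum to at most $2t_0/h(\rho)$. For a small enough neighborhood, we therefore have $0<v_i\le\rho$ for $i\le7$ and $v_i\ge\nu_1$ for $i\ge8$ along the whole orbit.

By (4.4), $\Psi(v)>\tau$ throughout. Before the update of $\mu$ we have $\Psi\le7\psi(0)+(n-7)\psi(\nu_0)=\tau$, so the start is admissible.

It remains to check (2.4). Lemma 4.2 gives $E_i\le0$ for $i\ge8$. The function $t^{-1}\sum_{i\le7}E_i$ extends continuously to $t=0$. By (4.1) and (4.4), its value at $(0,X^*)$ is

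$$H(1-\bar\lambda)\,\mathbf e^TV+\tfrac34aH^2-a\,h(\rho)^2=aH^2\Big(\frac{1-\lambda}{2\lambda}-\frac14+\mathcal O(\eta)\Big)=aH^2\Big(\frac{b-5}4+\mathcal O(\eta)\Big).$$

This is negative for small $\eta$. In a small enough neighborhood, every trial step is accepted. □

**Remark 4.6** The default step does not avoid this failure. Along the orbit, $\delta$ is bounded, while $\alpha_{\max}$ is as small as we wish. So $\hat\alpha$ leaves the orthant, and the truncated step $\min\{\hat\alpha,\gamma\alpha_{\max}\}$ produces the same infinite sequence.

Let $\kappa_c(\gamma)$ be the supremum of all $\kappa$ such that Algorithm 1 terminates on every $P_*(\kappa)$-LCP, for all $p,\sigma,\tau,\theta$ and all admissible starts.

**Theorem 4.7** *Let $\gamma\in[\gamma_0,1)$.*

(i) *We have $1/2\le\kappa_c(\gamma)\le3/5$.*

(ii) *Let $\kappa\ge3/5$ and $\tau=n\ge8$. For Algorithm 1 to terminate on all $P_*(\kappa)$-LCPs of size $n$ from all admissible starts, $\psi(0)>n/7$ is necessary and $\psi(0)>\bar\Psi_0$ is sufficient. In particular, $\sigma\log p>\log(n/7)$ is necessary.*

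*Proof* Combine Theorems 3.3 and 4.5 with Corollary 2.4, and use $\psi(0)<p^\sigma$. □

## 5 Concluding remarks

The bound (1.2) contains the factor $\sigma(\log p)^{3/2}$. In the setting of Theorem 4.7(ii), no choice of $p$ and $\sigma$ that guarantees termination makes this factor smaller than $\log(n/7)$. For $p=e$ and fixed $\theta$, the choice in [8] is $\sigma=2\log n+\mathcal O(1)$, about twice the necessary value. For $\kappa<1/2$, on the other hand, termination needs no growth of $\sigma$ at all.

We have not determined $\kappa_c(\gamma)$ exactly. The constant $1/2$ is the best that can be drawn from Lemma 3.1 alone. Indeed, by (4.2) the products $\Delta x_j\Delta s_j$ on $B$ tend to $\frac14H^2(-3,1,0)$ as $b\to4$ and $\eta\to0$. So for each $\kappa>1/2$ there is an infinite loop that satisfies the conclusion of that lemma.

Theorem 3.3 gives no iteration bound, and our examples need $\gamma$ near 1. Quantitative bounds for $\kappa<1/2$ and the behavior of $\kappa_c(\gamma)$ for small $\gamma$ are left open.
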